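\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\renewcommand{\phi}{\varphi}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Ont}{\mathsf{O}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\open}{\mathit{open}}
\newcommand{\key}{\mathit{key}}
\newcommand{\dead}{\mathit{dead}}
\newcommand{\old}{\mathit{old}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\then}{\,;\,}

\title{Separating ontic and epistemic change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
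\maketitle

\begin{abstract}
An update in dynamic epistemic logic combines epistemic change, given by preconditions, with ontic change, given by postconditions. Van Ditmarsch and Kooi asked whether every update is a composition of updates that have only preconditions or only postconditions. We answer this question. We assume infinitely many atoms and require bisimilarity on all of them, so that none can serve as scratch memory. There are three results. (i) On models that are serial for at least two agents, every update is a purely ontic update followed by a public announcement, and the factors are $S5$ or $KD45$ if the update is. If ontic factors may have two points, either side can be fixed in advance: one formula of modal depth two is the only announcement ever needed; alternatively, one update, applied once to each assigned atom, is the only ontic change ever needed. (ii) On arbitrary models the answer is negative, however many factors are allowed. It is also negative within $K45$, given two agents. (iii) For factors with unrestricted frames, we characterize the classes of frames on which every update decomposes. On each of these, seven factors suffice.
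\end{abstract}

\section{Introduction}

An event may inform agents about the world, and it may alter the world. The first is \emph{epistemic} change and the second is \emph{ontic} change. The update models of dynamic epistemic logic \cite{bms,lcc,dk} describe both at once, and the two can depend on each other. We start with an example.

\begin{example}\label{coin}
A coin lies heads under a cup. A referee tells Anne and Bill that it lies heads. At the same moment, and as both of them know, he turns it over unless Anne already knew this. With $p$ for `heads', the event has precondition $p$ and postcondition $p:=[a]p$. Can its two parts happen one after the other? If the announcement comes first, Anne knows $p$ by the time the referee acts, and the coin is never turned. If the assignment comes first, the announcement of $p$ removes the states in which the coin was turned. Each part destroys information that the other needs.
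\end{example}

Van Ditmarsch and Kooi \cite{dk} gave several normal forms for updates. As their first open problem they asked whether updates are compositions of purely epistemic events, which have preconditions only, and purely ontic events, which have postconditions only. Herzig and De Lima \cite{hl} had obtained such a decomposition for public events in a different framework.

If an atom $r$ may be sacrificed, there is an easy way out: let every event record in $r$ whether its precondition holds, and then announce $r$. But this is a different update, as it erases the value of $r$ and what the agents know about it. So the problem is one of storage. Can information be carried from one factor to the next when every atom is in use? We show that this can be done when two agents have consistent beliefs, by storing it in what they know about each other. We also show that it cannot be done in general, and we locate the obstruction exactly.

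\bigskip

Section~\ref{logic} recalls the logic. Section~\ref{results} contains the results.

$(i)$ On models serial for agents $a\neq b$, every update is a purely ontic update followed by a public announcement (Theorem~\ref{single}). With a two-pointed ontic factor, the announced formula can always be
\[
\theta\ =\ \dia{a}[b]p\ \wedge\ \dia{b}[a]p\ \wedge\ \bigl(p\leftrightarrow\neg(\dia{a}[b]\neg p\leftrightarrow\dia{b}[a]\neg p)\bigr)
\]
(Theorem~\ref{announce}). Dually, one fixed two-pointed ontic update, applied to each assigned atom and followed by a purely epistemic update, also suffices (Theorem~\ref{pad}). These constructions preserve $S5$ and $KD45$.

$(ii)$ There are a five-event update and a countable epistemic state such that no sequence of pure updates leads from that state to the result of the update. With two agents, the same happens within $K45$ (Theorem~\ref{never}).

$(iii)$ Call a state a \emph{fan} if it has successors but these have none. If factors may have any frame, then all updates decompose on a class of frames if and only if the accessible fans in that class have bounded width (Theorem~\ref{dichotomy}).

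Section~\ref{other} discusses related work and the origin of some of the ideas.

\section{The logic of updates}\label{logic}

\subsection{Language and structures}

We use the logic of \cite{dk}. Given are a finite non-empty set $A$ of agents and a countably infinite set $P$ of atoms. The formulas are
\[
\phi\ ::=\ p\mid\neg\phi\mid\phi\wedge\phi\mid[c]\phi\mid[B^*]\phi\mid[\U,e]\phi ,
\]
where $p\in P$, $c\in A$, $B\subseteq A$, and $(\U,e)$ is an update.

An \emph{epistemic model} $M=(S,R,V)$ has a relation $R_c$ for each agent and a valuation $V$. A pair $(M,s)$ is an \emph{epistemic state}. The members of $R_c(s)$ are the \emph{$c$-successors} of $s$. A frame is \emph{serial for $c$} if every state has a $c$-successor, and \emph{serial} if this holds for all agents. It is $K45$ if all relations are transitive and Euclidean, $KD45$ if it is also serial, and $S5$ if all relations are equivalences. A state without successors is \emph{dead}; this is expressed by $\dead=\bigwedge_c[c]\bot$.

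\begin{definition}[Update]
An \emph{update model} $\U=(\E,\R,\pre,\post)$ is a finite frame of \emph{events}, with formulas $\pre(f)$ and $\post(f)(q)$ for every event $f$ and atom $q$. We require $\post(f)(q)=q$ for all but finitely many $q$; the exceptions are the \emph{assigned} atoms. An \emph{update} $(\U,e)$ has one point $e\in\E$. A \emph{multi-pointed update} has a set of points.

An update is \emph{purely ontic} if all preconditions are $\top$, \emph{purely epistemic} if no atom is assigned, and \emph{pure} in either case. The \emph{public announcement} $!\phi$ is the purely epistemic update with one event, which has precondition $\phi$ and is accessible to all agents.
\end{definition}

\subsection{Semantics}

An event $f$ is \emph{executable} in $t$ if $M,t\models\pre(f)$. The model $M\otimes\U$ consists of the pairs $(t,f)$ with $f$ executable in $t$. It has the relations of the product frame, and $q$ is true in $(t,f)$ iff $M,t\models\post(f)(q)$. We call $(t,f)$ a \emph{copy} of $t$. The formula $[\U,e]\phi$ holds in $(M,s)$ iff $e$ is not executable in $s$ or $\phi$ holds in $(M\otimes\U,(s,e))$. The operator $[c]$ is as usual, and $[B^*]$ is common knowledge.

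\begin{definition}[Equivalence and separability]
The \emph{results} of a possibly multi-pointed update in $(M,s)$ are the states $(M\otimes\U,(s,e))$ with $e$ a point executable in $s$. The results of a sequence $\alpha_1\then\dots\then\alpha_m$ are obtained by taking results in turn. Two sequences are \emph{equivalent} on a class of epistemic states if, in each of these states, every result of either is bisimilar to a result of the other. An update is \emph{separable} on a class if it is equivalent there to a sequence of pure single-pointed updates.
\end{definition}

Sequences can be composed into one update \cite{dk}, and a composition of purely epistemic updates is purely epistemic \cite{bms}. Note that a purely ontic update need not be public. With only public assignments and purely epistemic $S5$ updates one cannot even toss a coin unobserved, as these keep a one-state model bisimilar to a one-state model.

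For finite $Q\subseteq P$, the \emph{$Q$-value} of a state is its valuation restricted to $Q$. Bisimilarity for the atoms in $Q$ is \emph{$Q$-bisimilarity}. The \emph{atoms of} an update are those that it assigns or mentions, also inside nested updates. We use the following standard fact throughout.
\begin{quote}
\emph{Invariance.} If the atoms of $\U$ are in $Q$, then the same events of $\U$ are executable in $Q$-bisimilar states, and each yields $Q$-bisimilar results. Atoms outside $Q$ keep their values.
\end{quote}
We often give postconditions by finitely many definable cases. To \emph{make an update model serial}, if it is not, add an event with precondition $\bot$ that is accessible from all events for all agents. This changes no product.

\section{Semantic results}\label{results}

\subsection{One announcement only}

Fix agents $a\neq b$. We need a frame whose states can be recognized by a formula even if we have no control over the valuation in some of them.

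\begin{definition}[The frame $G$]
The $S5$ frame $G$ has four \emph{open} states $o_{xy}$ and ten \emph{signed} states, each positive or negative:
\[
\begin{array}{c|cc|l}
 & \text{column }0 & \text{column }1 & \\ \hline
\text{row }0 & o_{00} & o_{01} & \{+\}\ \ \{-\}\\
\text{row }1 & o_{10} & o_{11} & \{+\}\ \ \{+,-\}\\ \hline
 & \{+\}\ \ \{-\} & \{+\}\ \ \{+,-\} &
\end{array}
\]
Each of the two rows, including its signed states, is an $a$-class. Each of the two columns, including its signed states, is a $b$-class. The braces in the rows are the remaining $b$-classes, and the braces in the columns are the remaining $a$-classes. All other agents have the universal relation.

The \emph{key} of $o_{xy}$ is $x+y \bmod 2$. A tuple in $G^k$ is open if all its entries are, and its key is then the vector of their keys.
\end{definition}

Every open state has, for each agent, open successors of both keys. For an atom $q$, let
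\[
\open_q=\dia{a}[b]q\wedge\dia{b}[a]q,\qquad
\key_q=\neg(\dia{a}[b]\neg q\leftrightarrow\dia{b}[a]\neg q).
\]

\begin{lemma}\label{read}
Let $F$ be a frame that is serial for $a$ and $b$. Let $N$ be a model on a subframe of $F\times G$ that contains all pairs $(t,g)$ with $g$ signed. Suppose that $q$ is true when $g$ is positive and false when $g$ is negative. Then $\open_q$ holds in $(t,g)$ iff $g$ is open. In that case $\key_q$ holds iff $g$ has key $1$.
\end{lemma}

\begin{proof}
Let $c\in\{a,b\}$. By seriality, $(t,g)$ has a $c$-successor $(u,h)$ for every signed $h$ in the $c$-class of $g$. Rows and columns contain both signs, and the other classes contain signed states only. So $[c]q$ holds in $(t,g)$ iff the $c$-class of $g$ is of the form $\{+\}$, and $[c]\neg q$ holds iff it is of the form $\{-\}$. Hence $\dia{a}[b]q$ holds iff $g$ is in a row, and $\dia{a}[b]\neg q$ holds iff $g$ is in row $0$. The same applies to columns, with $a$ and $b$ exchanged. The open states are those in both a row and a column.
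\end{proof}

\begin{lemma}\label{project}
Let every state $y$ of a model $N$ be given a vector $\kappa(y)\in\{0,1\}^k$. Let $N'$ be the subframe of $N\times G^k$ of all $(y,g)$ with $g$ open of key $\kappa(y)$, where $(y,g)$ has the valuation of $y$. Then $(y,g)\mapsto y$ is a bisimulation.
\end{lemma}

\begin{proof}
The clauses \textbf{atoms} and \textbf{forth} are immediate. For \textbf{back}, let $z$ be a $c$-successor of $y$. Choosing one entry at a time, we find an open $c$-successor $h$ of $g$ with key $\kappa(z)$. Then $(z,h)$ is a $c$-successor of $(y,g)$.
\end{proof}

The formula of the introduction is $\theta=\open_p\wedge(p\leftrightarrow\key_p)$. The idea is to guess the new value of $p$ and to store the guess as the key. The atom $p$ is then free to signal failure, by disagreeing with the key.

\begin{theorem}\label{announce}
For every update $(\U,e)$ there is a two-pointed purely ontic update $\Ont$ such that $(\U,e)$ is equivalent to $\Ont\then{!\theta}$ on all models serial for $a$ and $b$. If $\U$ is serial, the frame of $\Ont$ is $\U\times G$. In particular, $\Ont$ is $S5$ or $KD45$ if $\U$ is.
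\end{theorem}

\begin{proof}
Make $\U$ serial. Let $\Ont$ have frame $\U\times G$, preconditions $\top$, and points $(e,o_{00})$ and $(e,o_{01})$. The event $(f,g)$ has the postconditions of $f$, except that
\[
p:=\begin{cases}
\top & \text{if $g$ is positive,}\\
\bot & \text{if $g$ is negative,}\\
\pre(f)\wedge\post(f)(p) & \text{if $g$ is open with key $1$,}\\
\pre(f)\to\post(f)(p) & \text{if $g$ is open with key $0$.}
\end{cases}
\]
Apply Lemma~\ref{read} to $M\otimes\Ont$, with $F=M\times\U$. It shows that $(t,f,g)$ satisfies $\theta$ iff $g$ is open, $f$ is executable in $t$, and the key of $g$ is the truth value of $\post(f)(p)$ in $t$. Such a state has the valuation of $(t,f)$ in $M\otimes\U$. By Lemma~\ref{project}, $(t,f,g)\mapsto(t,f)$ is a bisimulation after the announcement. Exactly one of the two points survives in $s$ if $e$ is executable in $s$, and neither survives otherwise.
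\end{proof}

Neither the depth of $\theta$ nor the order of the factors can be changed.

\begin{proposition}
The following hold on $S5$ models, even with multi-pointed factors.
\begin{enumerate}
\item No Boolean combination of atoms and formulas $[c]\beta$, with $\beta$ propositional, can take the place of $\theta$ in Theorem~\ref{announce}.
\item The public event with precondition $q$ and postcondition $p:=[a]q$ is not equivalent to a purely epistemic update followed by a purely ontic one.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $\chi$ be such a formula, with atoms in $Q$, and let $q\notin Q$. Suppose that $!q$ is equivalent to $\Ont\then{!\chi}$. Call a state \emph{saturated} if every agent has successors of all $Q$-values there. In saturated states the truth of $\chi$ depends only on the $Q$-value.

Let $M$ consist of all valuations of $Q\cup\{q\}$, with universal relations, and let $s\models q$. For some point $e$, the state $(s,e)$ survives $!\chi$. It has the $Q$-value of $s$, and it is saturated after the announcement, hence also before. As the $Q$-value of $s$ was arbitrary, $\chi$ holds in all saturated states. Now let $t\models\neg q$. The state $(t,e)$ has the same successors as $(s,e)$, so it survives. But $!q$ has no result in $t$.

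2. Suppose that there are such factors, and let $z\neq p,q$ be an atom of neither. Let $M_1$ have one state $s$, in which only $q$ is true. Let $M_2$ have a second state, in which only $z$ is true. All relations are universal. The two required results are reflexive one-state models, with $z$ false, that disagree on $p$.

Let $N_i$ be a result of the epistemic factor in $(M_i,s)$, and fix a point of the ontic factor. Every state reachable in the final result has successors for all agents, and so does its event. By induction along paths, every state reachable in $N_i$ therefore has a copy that is reachable in the final result. So it has successors for all agents and $z$ is false in it, which makes it a copy of $s$. Hence $N_1$ and $N_2$ are both bisimilar to $M_1$. The final results are then bisimilar, a contradiction.
\end{proof}

\subsection{One ontic event only}

We can also fix the ontic side. Let $\mathsf{Pad}_q$ be the purely ontic update with frame $G$ and points $o_{00}$ and $o_{01}$ in which positive events make $q$ true, negative events make $q$ false, open events of key $1$ flip $q$, and open events of key $0$ do nothing. After this update both values of $q$ are on offer, and the old value can still be recovered.

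\begin{theorem}\label{pad}
Let $(\U,e)$ assign the atoms $q_1,\dots,q_k$. There is a purely epistemic update $(\U',e)$, with the same frame as $\U$, such that $(\U,e)$ is equivalent to
\[
\mathsf{Pad}_{q_1}\then\dots\then\mathsf{Pad}_{q_k}\then(\U',e)
\]
on all models serial for $a$ and $b$.
\end{theorem}

\begin{proof}
The first $k$ updates turn $M$ into a model $N$ on $M\times G^k$. Lemma~\ref{read} applies to the $i$th copy of $G$ and the atom $q_i$, with the product of the other factors as $F$. So $\Omega=\bigwedge_i\open_{q_i}$ holds in $(t,g)$ iff $g$ is open.

Let $\mathsf D$ be the public event with precondition $\Omega$ and postconditions $q_i:=\neg(q_i\leftrightarrow\key_{q_i})$. It keeps the states $(t,g)$ with $g$ open and restores the valuation of $t$ in them. As $G$ is reflexive, $(t,g)\mapsto t$ is then a bisimulation with $M$. So for open $g$ we have $N,(t,g)\models[\mathsf D]\phi$ iff $M,t\models\phi$. Give the event $f$ of $\U'$ the precondition
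\[
\Omega\ \wedge\ [\mathsf D]\pre(f)\ \wedge\ \bigwedge_i\bigl(q_i\leftrightarrow[\mathsf D]\post(f)(q_i)\bigr).
\]
Then $(t,g,f)$ exists iff $(t,f)$ is in $M\otimes\U$, $g$ is open, and the key of $g$ has a $1$ exactly for those $q_i$ that $f$ changes in $t$. It has the valuation of $(t,f)$, so Lemma~\ref{project} applies. Finally, the points of the first $k$ updates provide one open tuple of each key.
\end{proof}

Every assignment in this sequence concerns a single atom. Van Ditmarsch and Kooi reach single assignments with the help of fresh atoms \cite[Section~3.3]{dk}. Theorem~\ref{pad} shows that none are needed on these models.

\subsection{Single points only}

The ontic factors above have two points, because the actual event has to guess a key too. We can avoid the guess at the price of an announcement that depends on the update. The reason is that a function from a finite set to itself that is not total must miss a value, and that value can signal failure.

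\begin{theorem}\label{single}
For every update $(\U,e)$ there are a single-pointed purely ontic update $\Ont$ and a formula $\chi$ such that $(\U,e)$ is equivalent to $\Ont\then{!\chi}$ on all models serial for $a$ and $b$. If $\U$ is serial, then $\Ont$ is serial, and it is reflexive, symmetric, transitive or Euclidean whenever $\U$ is.
\end{theorem}

\begin{proof}
Every formula is equivalent to a Boolean combination of atoms and formulas $[c]\psi$. This follows by induction. For common knowledge, use $[B^*]\phi\leftrightarrow\phi\wedge\bigwedge_{c\in B}[c][B^*]\phi$. For a dynamic operator, put its argument in this form and apply the reduction axioms for atoms, negation, conjunction and knowledge \cite[Table~1]{dk}.

Make $\U$ serial, and write its pre- and postconditions in this form. Let $[c_1]\psi_1,\dots,[c_l]\psi_l$ be the modal components that occur. The \emph{type} $\tau$ of a state is the vector of their truth values. Give the events distinct non-zero codes $\bar f\in\{0,1\}^k$. Choose distinct atoms $q_1,\dots,q_k$, and a finite set $Q$ containing these and the atoms of $\U$. For each $f$ and $\tau$, the Boolean combinations define a partial function $h_{f,\tau}$ on $Q$-values. In a state of type $\tau$ and value $v$, the event $f$ is executable iff $h_{f,\tau}(v)$ is defined, and this is then the new value. Extend $h_{f,\tau}$ to a total function by sending all other arguments to a value outside its range.

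The frame of $\Ont$ is the subframe of $\U\times G^k$ with the following events $(f,g)$.
\begin{itemize}
\item $g$ is not open. The event sets $q_i$ according to the sign of $g_i$, for each signed $g_i$.
\item $g$ is open with key $0$. The event changes nothing.
\item $g$ is open with key $\bar f$. In a state of type $\tau$, the event applies the extended $h_{f,\tau}$.
\end{itemize}
The point is any $(e,g)$ with $g$ open of key $\bar e$. This frame is serial, as non-open tuples are their own successors and open tuples have successors of key $0$. The other four properties pass to products and subframes.

By Lemma~\ref{read}, formulas can tell in $M\otimes\Ont$ whether $g$ is open and what its key is. Let $\old$ say that $g$ is open with key $0$. Since $\U$ is serial and $G$ is reflexive, $(t,f,g)\mapsto t$ is a bisimulation from the $\old$ submodel to $M$. Moreover, if $g$ is open, then $(t,f,g)$ has an $\old$ $c$-successor that is a copy of $u$, for every $u\in R_c(t)$. Hence $[c][!\old]\psi$ holds in $(t,f,g)$ iff $[c]\psi$ holds in $t$. So the type of $t$ can be read in $(t,f,g)$.

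Let $\chi$ say that, for some $f$ and $\tau$, the tuple is open with key $\bar f$, the type so read is $\tau$, and the present $Q$-value is in the range of the partial function $h_{f,\tau}$. Then $(t,f,g)$ satisfies $\chi$ iff $g$ is open with key $\bar f$ and $f$ is executable in $t$. In that case it has the valuation of $(t,f)$. Lemma~\ref{project} completes the proof.
\end{proof}

For knowledge, the remaining case of one agent has a direct solution.

\begin{proposition}
If there is only one agent, then every $S5$ update is separable on $S5$ models, into three $S5$ factors.
\end{proposition}

\begin{proof}
We may assume that the model $M$ and the update $(\U,e)$ have universal relations. Let $Q$ be the set of atoms of $\U$, and let $r\notin Q$. A formula over $Q$ depends only on the $Q$-value of the state and on the set $T$ of $Q$-values in the model. Call a state \emph{doomed} if no event of $\U$ is executable in it. Let $w$ be the first $(Q\cup\{r\})$-value, in a fixed order, of a state that is not doomed. All three factors have universal relations.

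The first factor is ontic. It has a point, and a further event for each $Q$-value $v$. All its events make $r$ false in doomed states. In addition, if $v$ is the value of a doomed state and $w$ exists, the event $v$ turns the states of value $w$ into \emph{markers}, which have $Q$-value $v$ and $r$ true. This leaves $T$ unchanged.

The second factor is epistemic. Its point has precondition $\pre(e)$, and its other event has precondition `not doomed, or $r$'. If the point is executable, then $w$ exists. The doomed states that remain are exactly the markers, and these keep $T$ unchanged. The value $w$ is unchanged too.

The third factor is ontic and has the events and the point of $\U$. It treats a marker as a state of value $w$. An event acts as in $\U$ where it is executable, and elsewhere as the first event that is. The result contains the same valuations as $M\otimes\U$, and the actual valuations agree. For universal relations, this is bisimilarity.
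\end{proof}

\subsection{Inseparable change}

Without seriality there may be no room for storage at all. Consider the update $(\X,e)$ with the following arrows, for all agents:
\[
g_0\ \longleftarrow\ f_0\ \longleftarrow\ \underline{e}\ \longrightarrow\ f_1\ \longrightarrow\ g_1 .
\]
Here $\pre(f_0)=\neg p$, $\pre(f_1)=p$, and the other preconditions are $\top$. The only assignment is $p:=\neg p$, in $g_1$. So $p$ is flipped two steps away from the actual state exactly when it is true one step away. This update loses no information. We show that a pure update that loses none cannot make the fate of a state depend on its predecessor.

Fix a finite $Q\subseteq P$ and a non-empty $B\subseteq A$. Let $\Val$ be the set of $Q$-values, now just called \emph{values}. Choose distinct atoms $q'\notin Q$, one for each $q\in Q$. The \emph{tag} of a state is the member of $\Val$ that these atoms spell out. Updates with atoms in $Q$ never change a tag. The \emph{$c$-profile} of a state is the set of pairs (tag, value) of its $c$-successors. A state is \emph{full} if, for each $c\in B$, it has $c$-successors of all values. We identify a permutation of $\Val$ with its graph.

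\begin{lemma}\label{rigid}
Let $\alpha_1,\dots,\alpha_m$ be pure multi-pointed updates with atoms in $Q$. For each $v\in\Val$, let $x_v$ be an epistemic state whose $c$-profile is the identity for all $c\in B$. Let $D_i$ be the set of results of $\alpha_1\then\dots\then\alpha_i$ in the states $x_v$. Assume that for $0\leq i\leq m$:
\begin{enumerate}
\item[(a)] if $x,x'\in D_i$ are equal or both full, and $c\in B$, then any $c$-successor of $x$ and any $c$-successor of $x'$ with the same value are $Q$-bisimilar;
\item[(b)] full members of $D_i$ with the same value are $Q$-bisimilar.
\end{enumerate}
Suppose that every $x_v$ has a result in $D_m$, and that all these results have value $v$ and, for all $c\in B$, the same permutation $\pi_v$ as their $c$-profile. Then $\pi_v$ does not depend on $v$.
\end{lemma}

\begin{proof}
Call $x\in D_i$ \emph{viable} if $\alpha_{i+1}\then\dots\then\alpha_m$ has a result in $x$.

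\emph{For $c\in B$, the $c$-profile of a viable state is a permutation.} Let $x$ stem from $x_v$, and fix a final result $x^*$ of $x$. For every $u\in\Val$, the state $x^*$ has a $c$-successor with tag $u$ and value $\pi_v(u)$. It stems from a $c$-successor $y_u$ of $x$ with tag $u$. Let $y$ be any $c$-successor of $x$ with the same value as $y_u$. By (a) and invariance, the events that were applied to $y_u$ also turn $y$ into a $c$-successor of $x^*$ with value $\pi_v(u)$. So $y$ has tag $u$. It follows that the $y_u$ have distinct values, which therefore exhaust $\Val$, and that every $c$-successor of $x$ has the tag and value of some $y_u$. In particular, viable states are full.

\emph{Every full member of $D_i$ is viable.} Viable members of $D_i$ that stem from different $x_v$ have different values. Otherwise they would be $Q$-bisimilar by (b), and would have final results with the same value. Each $x_v$ gives at least one viable member, so all values occur among these. By (b), every full member of $D_i$ is $Q$-bisimilar to a viable one, and so it is viable.

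\emph{For every $i$ there are viable $z_v\in D_i$, stemming from $x_v$, whose $c$-profiles for $c\in B$ do not depend on $v$.} For $i=0$ take $z_v=x_v$. Suppose that we have the $z_v$ for some $i<m$.

If $\alpha_{i+1}$ is purely epistemic, take any viable result of each $z_v$. Its $c$-profile is contained in that of $z_v$. Both are permutations, so they are equal.

If $\alpha_{i+1}$ is purely ontic, choose a point $f$ such that $(z_v,f)$ is viable for one $v$, and apply this $f$ to all $z_v$. The $c$-successors of $(z_v,f)$ are all pairs of a $c$-successor of $z_v$ and a $c$-successor of $f$. By (a) and the induction hypothesis, the resulting profiles do not depend on $v$. So all $(z_v,f)$ are full, and hence viable.

The case $i=m$ is the lemma.
\end{proof}

Condition (b) and the finiteness of $\Val$ express the lack of room: the full states use up every value. Using tags, we can defeat all choices of $Q$ within one model.

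\begin{theorem}\label{never}
\begin{enumerate}
\item There is a countable epistemic state in which no finite sequence of pure updates has a result bisimilar to that of $(\X,e)$.
\item With at least two agents, there are a countable $K45$ state and a five-event $K45$ update, executable in it, whose result is not bisimilar to a result of any finite sequence of pure Euclidean updates in that state.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $a$ be any agent and $B=\{a\}$. For each finite $Q\ni p$, choose tag atoms as above. For each such $Q$ and each $Q$-value $v$, take a state $x_{Q,v}$ with $Q$-value $v$. Give it its own dead $a$-successors, so that its $a$-profile relative to $Q$ is the identity. Choose the remaining atoms so that any two of the states $x_{Q,v}$ differ on infinitely many atoms. This is possible because $P$ has infinitely many disjoint infinite subsets. Let the actual state $s$ have all $x_{Q,v}$ as $a$-successors. There are no other arrows.

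Suppose that pure updates $(\U_1,e_1),\dots,(\U_m,e_m)$ produce the result of $(\X,e)$ up to bisimilarity. Let $Q$ contain $p$ and their atoms. Let $\alpha_i$ be $\U_i$ with the $a$-successors of $e_i$ as its points, and put $x_v=x_{Q,v}$. The results of $\alpha_1\then\dots\then\alpha_m$ in $x_v$ are exactly the $a$-successors of the final actual state that stem from $x_v$.

Only finitely many atoms change. So the bisimulation must match these results with $(x_v,f_{v(p)})$, and there must be at least one of them. The state $(x_v,f_{v(p)})$ has value $v$. Its $a$-profile $\pi_v$ is the identity if $v(p)=0$, and it flips $p$ if $v(p)=1$. Conditions (a) and (b) hold, because members of $D_i$ have only dead successors, and only for agents in $B$. This contradicts Lemma~\ref{rigid}.

2. Keep the states and the valuation. Let $b$-arrows lead from $s$ and from every $x_{Q,v}$ to every $x_{Q',v'}$. Let $a$-arrows lead from $x_{Q,v}$, and from each of its former successors, to all its former successors. Keep the events of $\X$. Let $b$-arrows lead from $e,f_0,f_1$ to $f_0,f_1$, and $a$-arrows from $f_j$ and $g_j$ to $g_j$. With no other arrows, both frames are $K45$.

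Repeat the argument with the $b$-successors of $e_i$ as the points of $\alpha_i$, and with $B=\{a\}$. Only (a) and (b) need a new proof. All intermediate models are Euclidean. So the $a$-successors of $x\in D_i$ lie in a set $K$ that is closed under $a$-arrows and on which the $a$-relation is universal. Members of $K$ have no arrows for other agents. Up to $Q$-bisimilarity, such a member is determined by its value and by the set of values in $K$. If $x$ is full, that set is $\Val$. This gives (a). All members of $D_i$ are $b$-successors of the actual state, so they have the same $b$-successors. Together with (a), this gives (b).
\end{proof}

Theorem~\ref{never} concerns one state and all sequences. So nondeterministic choice, iteration and multi-pointed factors do not help.

\subsection{Arbitrary classes of frames}

We now show that the obstruction in Theorem~\ref{never}.1 is the only one. In this subsection the frames of the factors are unrestricted. Separability \emph{on a class of frames} refers to all epistemic states based on those frames.

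\begin{definition}[Narrow class]
A \emph{fan} is a state that is not dead but whose successors are all dead. Its \emph{width} is the least non-zero cardinality of its sets $R_c(\cdot)$. A class of frames is \emph{narrow} if there is a finite $n$ such that, in its frames, every fan that is a successor of some state has width at most $n$.
\end{definition}

\begin{theorem}\label{dichotomy}
Let $\mathcal C$ be any class of frames. If $\mathcal C$ is narrow, then every update is separable on $\mathcal C$, into seven factors. If $\mathcal C$ is not narrow, then $(\X,e)$ is not separable on $\mathcal C$.
\end{theorem}

The class of finite trees and the class of transitive frames are not narrow. The classes of serial, of symmetric and of Euclidean frames are narrow, as they have no fans. So the restriction to Euclidean factors in Theorem~\ref{never}.2 is essential. A single finite frame is narrow too, so the state in Theorem~\ref{never}.1 has to be infinite.

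The proof needs two preparations. The first says that an update splits if it leaves a spare value in the states that are not dead and never has to delete a dead state. Call an event a \emph{leaf} if it has precondition $\top$ and no successors.

\begin{lemma}\label{spare}
Let $\W$ be a multi-pointed update. Suppose that the following hold for every $(M,s)$ in some class.
\begin{enumerate}
\item If $s$ is dead, then some point of $\W$ is executable in $s$.
\item Let $(t,f)$ be reachable, in zero or more steps, from a result of $\W$ in $(M,s)$, where $t$ is not dead and $f$ is not a leaf. Then $p$ is false in $(t,f)$, and in every dead $c$-successor of $t$ some $c$-successor of $f$ is executable.
\end{enumerate}
Then on this class $\W$ is equivalent to $\Ont\then{!(\dead\vee\neg p)}$, for a multi-pointed purely ontic $\Ont$.
\end{lemma}

\begin{proof}
Add an event with precondition $\bot$ that is accessible, for all agents, from itself and from every other non-leaf. The events of $\Ont$ are the pairs $(F,f)$, with $F$ a set of events of $\W$ and $f\in F$. The $c$-successors of $(F,f)$ are the pairs $(\R_c(f),g)$. The points are the pairs in which $F$ is the set of points of $\W$. In a state $t$, the event $(F,f)$ acts as follows.
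\begin{itemize}
\item If $f$ is executable in $t$, it acts as $f$.
\item If not, but $t$ is dead and some member of $F$ is executable, it acts as the first such member.
\item Otherwise it makes $p$ true.
\end{itemize}
Relate $(t,F,f)$ to $(t,f')$ when it acts as $f'$ and $(t,f')$ is reachable from a result. Related states have the same valuation. The state $(t,F,f)$ then survives the announcement: either $t$ is dead or $f$ is a leaf, in which case it is dead, or else $p$ is false in it.

\textbf{back}: A $c$-successor $(u,g)$ of $(t,f)$ is matched by $(u,\R_c(f),g)$.

\textbf{forth}: Let $(u,\R_c(f),g)$ be a $c$-successor of a related state $(t,F,f)$. If $g$ is executable in $u$, or $u$ is dead, then by assumption 2 it is related to a $c$-successor of $(t,f)$. Otherwise $u$ is not dead and $g$ is not a leaf, so $g$ has successors for all agents. Then $(u,\R_c(f),g)$ is not dead and has $p$ true, and the announcement removes it.

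The points are matched in the same way, using assumption 1.
\end{proof}

In the second preparation we let every state that is not dead carry a label, which names its event. A fan stores its label as a checksum of the values of its successors. Bounded width leaves room for one more successor, with which we can set the checksum at will. Any other such state stores its label in an additional successor that is a fan of a special form.

\begin{proposition}\label{six}
Let $n$ be finite. Consider the epistemic states from which every fan reachable in zero or more steps has width at most $n$. On these, every multi-pointed update $\U$ is equivalent to a sequence of six multi-pointed updates, alternately purely ontic and purely epistemic, and starting with an ontic one.
\end{proposition}

\begin{proof}
\emph{Labels.} Let $\U$ have $k$ events, and put $r=n(k+1)+1$. The set of labels is
\[
\Lambda=\E\times\{0,1\}\times\bigl(\{*\}\cup(A\times\{1,\dots,r\})\bigr).
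\]
Identify it with a cyclic group. Choose a finite $Q$ that contains $p$ and the atoms of $\U$, and that is large enough for there to be a surjection
\[
(\beta,h_1,h_2,h_3):\Val\to\{0,\dots,r\}\times\Lambda^3 .
\]
Let $\rho_{f,d}$ relate $v$ to $w$ if some $d$-successor of $f$ is executable in a dead state of value $v$ and gives it value $w$. Define $\rho_0$ likewise from the points of $\U$. Each of these relations gives a value at most $k$ images.

Let $f$ be executable in a state $t$ that is not dead. The first two components of the label $\lambda(t,f)$ are $f$ and the truth value of $\post(f)(p)$ in $t$. If $t$ is not a fan, the third component is $*$. If $t$ is a fan, let $Y_d^1$ be the set of values of its $d$-successors, and put
\[
Y_d^2=Y_d^1\cap\operatorname{dom}\rho_{f,d},\qquad Y_d^3=\rho_{f,d}[Y_d^1].
\]
Let $c$ be the first agent with $1\leq|Y_c^1|\leq n$. As $|Y_c^1\cup Y_c^3|<r$, there is a least $i\geq1$ that $\beta$ does not take on $Y_c^1\cup Y_c^3$. The third component is $(c,i)$. The \emph{check value} $w$ of $(t,f)$ is the first value with $\beta(w)=i$ and
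\begin{equation}\label{sum}
h_j(w)+\sum_{d\in A}\ \sum_{v\in Y_d^j}h_j(v)=\lambda(t,f)\qquad(j=1,2,3).
\end{equation}
For each $f$, formulas can express which label and check value belong to $(t,f)$.

\emph{Step 1: attach the labels.} The update $\W_1$ has the following events.
\begin{itemize}
\item For each value, a leaf that assigns this value.
\item A \emph{plain} event, with precondition $\dead$, that changes nothing.
\item For each label $\lambda$, a \emph{flag} event with precondition $\neg\dead$ that makes $p$ false. Its successor, for all agents, is a leaf whose value has $\beta=0$ and $h_1=\lambda$.
\item For each $f$, each label $\lambda$ and, where applicable, each check value $w$, a \emph{main} event. Its precondition says that the state is not dead, that $f$ is executable, and that these are the correct data. It acts as $f$, except that it makes $p$ false.
\end{itemize}
The $d$-successors of this main event are the plain event and the main events of the $d$-successors of $f$. In addition, it has the flag event for $\lambda$ as a $d$-successor if $\lambda$ ends in $*$, and the leaf for $w$ if $\lambda$ ends in a pair $(d,i)$. The points of $\W_1$ are the plain event and the main events of the points of $\U$.

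We name the resulting states after their events, and call the successors of main states that come from a leaf \emph{check states}. From now on we only consider states reachable from a result. Among these, formulas can recognize the following.
\begin{itemize}
\item The flags are the fans all of whose successors have $\beta=0$. Indeed, a main state that is a fan has a check state as a successor, and there $\beta\geq1$.
\item A main state that is not a fan has flags as successors, and these show its label.
\item The label of a main fan is the sum of $h_1(v)$ over all agents $d$ and all values $v$ of its $d$-successors. This is (\ref{sum}), since $w\notin Y_c^1$.
\item If this label ends in $(c,i)$, its check states are its $c$-successors with $\beta=i$.
\end{itemize}

\emph{Step 2: delete dead states.} At a main state whose label begins with $f$, delete the plain $d$-successors whose value is not in $\operatorname{dom}\rho_{f,d}$. If the actual state is dead, require its value to be in $\operatorname{dom}\rho_0$.

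\emph{Step 3: change dead states.} At such a main state, replace each plain $d$-successor of value $v$ by one copy for each value in $\rho_{f,d}[v]$. Treat a dead actual state likewise, with $\rho_0$.

Both steps are updates. Take one event for each label, executable in the main states with that label, and one event for flags. These change nothing. For each pair $(v,w)$, take an event that is executable in dead states of value $v$ and gives them value $w$. The $d$-successors of a label event are all label events, the flag event, and the pairs $(v,w)$ that the step prescribes, where check states are left as they are. The successors of the flag event are all pairs $(v,v)$. The points are the label events and the pairs prescribed for a dead actual state. Step 2 needs only pairs $(v,v)$, so it is purely epistemic.

After Steps 2 and 3, the plain $d$-successors of a main fan have the sets of values $Y_d^2$ and $Y_d^3$, respectively. So by (\ref{sum}) everything remains recognizable, with $h_2$ and then $h_3$ in place of $h_1$ for the label of a main fan.

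\emph{Step 4: restore $p$.} A public assignment sets $p$ in each main state to the second component of its label, and leaves other states alone. Recognition uses only the values of dead states, so it is not affected.

\emph{Step 5: clean up.} A purely epistemic update, built as in Step 2, removes the flags and check states.

The main state for $(t,f)$ now has the valuation of $(t,f)$ in $M\otimes\U$. Its $d$-successors are the main states for those $d$-successors $(u,g)$ of $(t,f)$ in which $u$ is not dead, together with dead states that have exactly the valuations of the other $d$-successors. A dead actual state has received exactly the valuations that the points of $\U$ give it. So the five steps are equivalent to $\U$.

Step 1 satisfies the hypotheses of Lemma~\ref{spare}, thanks to the plain event and the leaves. Step 3 satisfies them on the results of Step 2: there $p$ is false in all states that are not dead, and no dead state is left that would have to be deleted. Replace each of these two steps by an ontic update and an announcement, and compose the first announcement with Step 2. This gives six alternating factors.
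\end{proof}

\begin{proof}[Proof of Theorem~\ref{dichotomy}]
Let $\mathcal C$ be narrow, and let $(\U,e)$ be given. Proposition~\ref{six} applies to every state that is a successor in a frame of $\mathcal C$. For each agent $c$, it gives factors $\alpha^c_1,\dots,\alpha^c_6$ for $\U$ with the set of points $\R_c(e)$.

Our first factor tests $\pre(e)$. Its point has that precondition, and has arrows for all agents to a reflexive event that does nothing. For $j=1,\dots,6$, the next factor is the disjoint union of the $\alpha_j^c$, together with a new point. This point has precondition $\top$ and $c$-arrows to the points of $\alpha_j^c$. It has the postconditions of $e$ if $j=1$, and assigns nothing otherwise.

All seven factors are pure and single-pointed. The sequence has a result iff $e$ is executable, and that result has the right valuation. Its $c$-successors are, up to bisimilarity, the results of $\alpha^c_1\then\dots\then\alpha^c_6$ in the $c$-successors of $s$. These match the $c$-successors of $(s,e)$, as required.

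Now let $\mathcal C$ not be narrow, and suppose that $(\X,e)$ is equivalent on $\mathcal C$ to a sequence of pure updates $(\U_i,e_i)$. Let $Q$ contain $p$ and their atoms. Some frame in $\mathcal C$ has a state $s$ with an $a$-successor $x$, for some agent $a$, that is a fan of width at least $|A|\cdot|\Val|$. Let $B$ be the set of agents for which $x$ has successors. Choose pairwise disjoint sets of $|\Val|$ many $c$-successors of $x$, one for each $c\in B$, and let all values occur in each set. Let every successor of $x$ have its own value as its tag. Let a further atom $z$ be true in $x$ only. For each $v$, complete this to a model $M_v$ in which $x$ has value $v$.

Put $x_v=(M_v,x)$, and let $\alpha_i$ be $\U_i$ with the $a$-successors of $e_i$ as its points. The results of the sequence of the $\alpha_i$ in $x_v$ are those $a$-successors of the final actual state, starting from $(M_v,s)$, in which $z$ is true. So there is such a result, and each is bisimilar to $(x,f_{v(p)})$. This contradicts Lemma~\ref{rigid}, just as in the proof of Theorem~\ref{never}.1.
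\end{proof}

\section{Comparison to other approaches}\label{other}

\paragraph*{Ontic and epistemic actions}
The closest earlier result is that of Herzig and De Lima \cite{hl}. In a combination of $S5$ and propositional dynamic logic with perfect recall, they decompose an action into a purely ontic action followed by a purely epistemic one, and relate the latter to public announcements. As observed in \cite{dk}, this concerns public events. Theorems~\ref{announce} and~\ref{single} give the same order of factors for arbitrary updates on models serial for two agents, including private and misleading events. All privacy then resides in the ontic factor. Theorem~\ref{never} shows that the principle does not extend to all Kripke models.

\paragraph*{Normal forms for updates}
Splitting an event according to the new value of $p$, as in Theorem~\ref{announce}, comes from the normal form with postconditions true and false in \cite{dk}. Their reduction to single assignments stores information in fresh atoms, as does Gattinger's symbolic treatment of factual change \cite{gattinger}. That is harmless if the fresh atoms are ignored afterwards, whereas our equivalences hold for all atoms. French, Hales and Tay \cite{fht} build purely epistemic action models from syntactic operators, up to a given modal depth. Our factorizations have no depth bound, and use sequential composition only.

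\paragraph*{Belief revision}
In the terminology of \cite{agm,km}, ontic change is belief update and epistemic change is belief revision, of which public announcement is a simple form. Theorem~\ref{single} then says that, with two consistent agents, one may always update first and learn afterwards. The intermediate state is artificial, however, and we claim no minimal change property for it.

\paragraph*{Storing information}
Several ideas in the proofs are familiar from elsewhere. Encoding atoms by structure attached to states is used in complexity arguments, for example by Halpern \cite{halpern}. The key of an open state is split between two agents, and is used in $\mathsf{Pad}_q$, in the manner of a one-time pad \cite{shannon}. Working in memory that is already full, and restoring it afterwards, is the theme of catalytic computation \cite{catalytic}. Equation~(\ref{sum}) resembles coding for memories with defective cells \cite{kt}. No result of these works is used here.

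\section{Further research}

Theorem~\ref{dichotomy} tells on which classes all updates are separable. It does not tell which individual updates are separable on the class of all frames, and we do not know whether that is decidable. Nor do we know whether seven factors are needed on narrow classes, or whether the number of factors is bounded over all separable updates.

If the factors must have the same frame properties as the models, the picture is not complete. For two or more agents we have settled $S5$, $KD45$, the other serial combinations of reflexivity, symmetry, transitivity and Euclideanness, and $K45$. Other systems remain, such as symmetric frames without seriality and most systems with one agent.

Finally, the update in Theorem~\ref{announce} has only fourteen times as many events as a given serial update. One could therefore trade preconditions for postconditions, or by Theorem~\ref{pad} the other way round, in tools for model checking and planning. Whether this pays off in practice remains to be seen.

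\end{document}
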